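# Compact Formulations versus the Dantzig–Wolfe Bound for Scheduling Chains on a Single Machine

Claude

*Autonomous unpublished manuscript*

**Abstract**

The tasks of an airborne radar can be modelled as chains of identical operations on one machine. A V-shaped penalty is charged when consecutive operations are not at their ideal distance. Baptiste and Sadykov proved that their aggregated time indexed formulation is at least as strong as the standard one if the last operation of every job is fixed, and that this can fail otherwise.

We strengthen the conclusion of this theorem and show how to do without its assumption. Let $h$ be the time horizon. With fixed last operations, the aggregated formulation attains the Dantzig–Wolfe bound. With free last operations, adding $O(h)$ variables and constraints per job makes it at least as strong as the standard formulation on every instance. If the ratios of tardiness to earliness penalties are bounded, a formulation of size $O(\varepsilon^{-1}h\log h)$ per job reaches $1-\varepsilon$ times the Dantzig–Wolfe bound. Finally, an exact linear description of a single job with a free last operation can require $\Omega(h^{5/4}/\log^5h)$ inequalities, whatever auxiliary variables are used.

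*Key words:* Scheduling, Integer Programming, Extended formulations

## 1. Lower bounds for radar scheduling

A multifunction radar shares one antenna among searching, tracking and other tasks. Each task is repeated, and irregular repetition degrades the service. Winter and Baptiste [11] modelled this situation as a single machine problem. It is solved on board by heuristics, whose quality has to be measured against lower bounds. We study how strong such a bound can be when it comes from a linear program (LP) whose size is close to linear in the time horizon.

### Formal definition of the problem

Job $i\in N$ has operations $O_{i0},\dots,O_{i,n(i)}$, where $n(i)\ge1$, each of length $p_i$. They run in this order and without preemption inside $[0,h]$, and no two operations on the machine may overlap. The starting time $S_{i0}$ is prescribed. All times are integers. Given $\alpha_i,\beta_i\ge0$ and ideal distances $l_i$, we minimize

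$$\sum_{i\in N}\sum_{j=1}^{n(i)}\delta_i(S_{ij}-S_{i,j-1}),\qquad \delta_i(x)=\max\{\alpha_i(l_i-x),\ \beta_i(x-l_i)\}.$$

We assume throughout that each job alone fits in the horizon and that $p_i\le l_i\le h$. The second condition is a normalization: moving $l_i$ to the nearest point of $[p_i,h]$ lowers $\delta_i$ by a constant on this interval.

### Earlier work and results

Baptiste and Sadykov [2] compared a standard time indexed formulation (TI), an aggregated formulation (TIA) of size $O(h)$ per job, and a Dantzig–Wolfe reformulation (MP) with exponentially many columns. We write $\nu_F$ for the LP bound of a formulation (F). When the last operation of every job is fixed, the relaxations of (TI) and (TIA) are called (SC) and (SCA). Theorem 2 of [2] states that $\nu_{SC}\le\nu_{SCA}$. For free last operations, [2] gives an instance with $\nu_{TI}>\nu_{TIA}$. We know of no later improvement of this comparison.

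We prove the following.

1. With fixed last operations, $\nu_{SCA}=\nu_{MP}$.
2. With free last operations, a formulation (TIB) of size $O(h)$ per job satisfies $\nu_{TIB}\ge\max\{\nu_{TI},\nu_{TIA}\}$ on every instance.
3. For $0<\varepsilon<1$, a strengthening of (TIB) also reaches $(1-\varepsilon)\nu_{MP}$. If $\alpha_i>0$, its size for job $i$ is $O((1+\beta_i/\alpha_i)\,\varepsilon^{-1}h\log h)$. Neither (TI) nor (TIA) guarantees any positive fraction of $\nu_{MP}$.
4. For formulations that describe each job separately, in the sense defined in Section 2, near-linear size is impossible in the worst case if $\varepsilon=0$, and also if $\alpha_i=0<\beta_i$.

The first result follows from a known principle. Queyranne and Wolsey [10] used cumulative variables and difference constraints to obtain tight formulations for bounded up and down times. The rounding that we use goes back to [3, 4]. The third result uses Balas' formulation of a union of polyhedra [1] and geometrically growing intervals as in [7]. Disjunctions have been applied to cyclic on/off sequences in [9] and to approximate formulations in [5]. The fourth result uses the rectangle covering bound [6, 12].

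### Structure of the paper

Section 2 recalls the formulations of [2]. Sections 3 to 6 prove the four results in the order above. Section 7 lists open questions.

## 2. Time indexed formulations

Let $X_{it}$ be the number of operations of job $i$ started by time $t$. Each formulation minimizes a sum $\sum_iw_i$ of job penalties. The jobs are linked only by the capacity constraints

$$\sum_{i\in N}(X_{it}-X_{i,t-p_i})\le1,\qquad 0\le t<h. \tag{1}$$

When we discuss one job, we drop the index $i$ and put $m=n(i)$ and $T=h-p-S_{i0}$. We also shift time so that $S_0=0$. A *chain* is an integer vector $S=(S_0,\dots,S_m)$ with $S_m\le T$ whose *gaps* $S_j-S_{j-1}$ are at least $p$. Its penalty is $F(S)$ and its vector of counts is $X(S)$. By convention, $X_t=0$ for $t<0$ and $X_t=m+1$ for $t\ge T$. The vectors $X(S)$ are exactly the integer solutions of

$$X_0=1,\qquad X_{t-1}\le X_t\le X_{t-p}+1\quad(1\le t\le T). \tag{2}$$

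We write $x^+=\max\{x,0\}$ and define

$$e(X)=\sum_{t=0}^{T+l}(X_t-X_{t-l}-1)^+.$$

An interval $(t-l,t]$ with $c$ starts contains $(c-1)^+$ pairs of consecutive starts. A pair at distance $x$ lies in $(l-x)^+$ such intervals. So, as observed in [2], $e(X(S))$ is the total earliness $\sum_j(l-S_j+S_{j-1})^+$, and

$$F(S)=(\alpha+\beta)\,e(X(S))+\beta(S_m-ml). \tag{3}$$

The four relaxations treat a job as follows. Maxima and positive parts are always linearized with one variable per term.

**(TI)** Each operation $j\ge1$ has a probability distribution of starting times, with mean $s_j$. With $s_0=0$, we require $s_j-s_{j-1}\ge p$ and $w\ge\sum_j\delta(s_j-s_{j-1})$. The vector $X$ is the sum of the distribution functions of all operations.

**(TIA)** The vector $X$ satisfies (2). There are variables $1\ge E_0\ge\dots\ge E_{T+l}$ with $E_t\ge X_{t-l+p}-X_{t-l}$ for $t\ge l$, and

$$w\ge\sum_{t=0}^{T+l}\max\{\alpha(X_t-X_{t-l}-E_t),\ \beta(E_t-X_t+X_{t-l})\}.$$

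For $X=X(S)$, the least feasible $w$ is $F(S)$ [2, Section 3].

**(SCA)** The last start is fixed to $a$. The vector $X$ satisfies (2), $X_{a-1}=m$ and $X_a=m+1$, and $w\ge(\alpha+\beta)e(X)+\beta(a-ml)$.

**(MP)** The pair $(X,w)$ lies in

$$P=\operatorname{conv}\{(X(S),F(S)): S\text{ is a chain}\}.$$

If the last start is fixed, only chains with this last start are used.

Consider a linear system in $X$, $w$ and any auxiliary variables, and let $P'$ be its projection on $(X,w)$. For $0<\rho\le1$, we call the system a *$\rho$-description* of the job if

- $P\subseteq P'$, and
- for each $(X,w)\in P'$ there is $(X,w')\in P$ with $w\ge\rho w'$.

If every job has a $\rho$-description, then these systems together with (1) give a bound between $\rho\,\nu_{MP}$ and $\nu_{MP}$.

**Example.** Let $h=9$ and take two jobs with $p_i=n(i)=\alpha_i=\beta_i=1$, $(S_{10},l_1)=(0,4)$ and $(S_{20},l_2)=(1,3)$. Both free operations are ideally started at time 4, so $\nu_{MP}=1$.

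In (TI), we can split the first equally between times 3 and 5 and start the second at 4. In (TIA), we can split the first equally between 4 and 8, split the second equally between 4 and 7, and set $E_t=X_t-X_{t-l}$. Hence $\nu_{TI}=\nu_{TIA}=0$.

## 3. Comparison of the formulations (SCA) and (MP)

All our upper bounds on size rest on one rounding procedure.

**Lemma 1.** *Let $X$ satisfy (2), and let $\theta$ be uniform in $[0,1)$. Then $X^\theta_t=\lfloor X_t+\theta\rfloor$ is the vector of counts of a chain $S^\theta$. It satisfies every integer bound on a coordinate that $X$ satisfies. Moreover,*

$$\mathbb E X^\theta=X,\qquad \mathbb E\,e(X^\theta)=e(X),\qquad \mathbb E(k-X^\theta_t)^+=(k-X_t)^+\quad(k\in\mathbb Z).$$

*Proof.* For all $s$ and $t$, the integer $X^\theta_t-X^\theta_s$ has mean $X_t-X_s$ and differs from this mean by less than 1. So it equals the floor or the ceiling of its mean. Integer bounds on $X_t-X_s$ are therefore preserved. Also, any function of this difference that is affine between consecutive integers commutes with the expectation. Taking $s<0$ covers single coordinates. □

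**Theorem 1.** *If the last operation of every job is fixed, then (SCA) is a 1-description of each job. In particular, $\nu_{SC}\le\nu_{SCA}=\nu_{MP}$.*

*Proof.* By (3), the constraints of (SCA) hold on $P$. Conversely, let $(X,w)$ satisfy them. By Lemma 1, every chain $S^\theta$ ends at $a$, and (3) gives $\mathbb EF(S^\theta)\le w$. Thus $(X,\mathbb EF(S^\theta))$ is the required point of $P$. Finally, averaging the chains of a solution of (MP) gives a solution of (SC), whose cost is no larger because $\delta$ is convex. □

## 4. A formulation of linear size which dominates (TI)

From now on the last operations are free. The earliness is still measured by $e(X)$, but the tardiness needs another expression.

If a chain has total tardiness $\zeta=\sum_j(S_j-S_{j-1}-l)^+$, then $\zeta\le T$ and $S_j\le jl+\zeta$ for every $j$. Let $Z_t$ indicate that $\zeta\le t$, with $Z_t=0$ for $t<0$ and $Z_t=1$ for $t\ge T$. The formulation **(TIB)** is (TIA) together with the following constraints for each job:

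$$Z_{t-1}\le Z_t,\qquad X_t\ge1+\sum_{j=1}^mZ_{t-jl}\qquad(0\le t\le T), \tag{4}$$

$$w\ge\alpha\,e(X)+\beta\sum_{t=0}^T(1-Z_t). \tag{5}$$

Every chain satisfies them with $w=F(S)$. So (TIB) with integer $X$ is a correct formulation, and $\nu_{TIB}\le\nu_{MP}$. It has $O(h)$ variables and constraints per job. The sum $Y_t$ in (4) obeys $Y_t=Y_{t-l}+Z_{t-l}-Z_{t-(m+1)l}$, so $O(h)$ nonzero coefficients also suffice.

**Theorem 2.** *On every instance, $\nu_{TIB}\ge\max\{\nu_{TI},\nu_{TIA}\}$.*

*Proof.* Only the comparison with (TI) needs an argument. Let $(X,Z,w)$ be feasible for one job. We construct a solution of (TI) with the same $X$ and penalty at most $w$.

Put $\mu_j=\mathbb ES^\theta_j$. Then $\mu_j-\mu_{j-1}\ge p$. Jensen's inequality and Lemma 1 give

$$\sum_{j=1}^m(l-\mu_j+\mu_{j-1})^+\le e(X). \tag{6}$$

Let $\xi$ be a random integer with distribution function $Z$, and let $\zeta=\mathbb E\xi=\sum_{t=0}^T(1-Z_t)$. Let $U_t$ be the number of $j\in\{1,\dots,m\}$ with $\xi+jl\le t$. By (4), $\mathbb EU_t\le X_t-1$ for all $t\ge0$. For $1\le k\le m$, Lemma 1 and Jensen's inequality now give

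$$\sum_{j=1}^k\mu_j=\sum_{t\ge0}(k+1-X_t)^+\le\mathbb E\sum_{t\ge0}(k-U_t)^+=\sum_{j=1}^k(jl+\zeta).$$

Define $G_k=\sum_{j=1}^k(\mu_j-jl)$, and let $\bar G$ be the least concave majorant of $G$ on $\{0,\dots,m\}$, as in isotonic regression. Then $\bar G_0=0$, $\bar G_m=G_m$ and $G_k\le\bar G_k\le k\zeta$. Set

$$s_0=0,\qquad s_j=jl+\bar G_j-\bar G_{j-1}\quad(1\le j\le m).$$

The first gap satisfies $\mu_1\le s_1\le l+\zeta$. For $1\le j<m$, concavity gives

$$s_{j+1}-s_j=l+\bar G_{j+1}-2\bar G_j+\bar G_{j-1}\le l.$$

If this inequality is strict, then $\bar G_j=G_j$, and therefore $s_{j+1}-s_j\ge\mu_{j+1}-\mu_j$.

So each gap of $s$ is at least the smaller of $l$ and the corresponding gap of $\mu$, and hence at least $p$. Only the first gap can exceed $l$. By (5) and (6),

$$\sum_j\delta(s_j-s_{j-1})\le\alpha\,e(X)+\beta\zeta\le w.$$

It remains to realize the means $s_j$. The vectors $(s_1,\dots,s_m)$ and $(\mu_1,\dots,\mu_m)$ are increasing and have the same sum. Each initial partial sum of $s$ is at least that of $\mu$. By the Hardy–Littlewood–Pólya theorem [8], these conditions imply that $s=\Pi\mu$ for a doubly stochastic matrix $\Pi$.

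Give operation $j$ the distribution $t\mapsto\sum_k\Pi_{jk}\Pr(S^\theta_k=t)$. Its mean is $s_j$. The columns of $\Pi$ sum to one, so the resulting vector of counts is $X$. □

## 5. Approximating the Dantzig–Wolfe bound

By (3), a small error in $S_m$ causes a small error in the penalty. Partition $\{mp,\dots,T\}$ into intervals $I=[a_I,b_I]$ such that

$$\beta(S_m-a_I)\le\varepsilon F(S)\quad\text{for every chain with }S_m\in I. \tag{7}$$

For each $I$ we introduce a weight $\lambda^I\ge0$ and a vector $X^I$, with $X^I_t=0$ for $t<0$ and $X^I_t=(m+1)\lambda^I$ for $t\ge b_I$. The formulation **(TI$\varepsilon$)** is (TIB) together with

$$X^I_0=\lambda^I,\qquad X^I_{a_I-1}\le m\lambda^I,\qquad X^I_{t-1}\le X^I_t\le X^I_{t-p}+\lambda^I\quad(1\le t\le T), \tag{8}$$

$$\sum_I\lambda^I=1,\qquad \sum_IX^I=X, \tag{9}$$

$$w\ge\sum_I\Big[(\alpha+\beta)\sum_{t=0}^{T+l}(X^I_t-X^I_{t-l}-\lambda^I)^++\beta(a_I-ml)\lambda^I\Big]. \tag{10}$$

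Put $\kappa=1$ if $\beta=0$ or $p=l$. Otherwise put $\kappa=\max\{1,\beta/\alpha\}$, which is infinite when $\alpha=0$.

**Theorem 3.** *Let $0<\varepsilon<1$. The intervals can be chosen so that (TI$\varepsilon$) is a $(1-\varepsilon)$-description of each job, of size $O(h\min\{h,\ \kappa\varepsilon^{-1}\log h\})$. On every instance,*

$$\max\{\nu_{TI},\ \nu_{TIA},\ (1-\varepsilon)\nu_{MP}\}\le\nu_{TI\varepsilon}\le\nu_{MP}.$$

*Proof.* Singletons always satisfy (7), and one interval suffices if $\beta=0$. Suppose that $\beta>0$ and $\kappa$ is finite. Put $\eta=\varepsilon/\kappa$ and $d=S_m-ml$. Summing the two linear lower bounds on $\delta$ gives $F(S)\ge\max\{\beta d,-\alpha d\}$.

Keep $d=0$ alone, and group the other values by their sign and by $\lfloor\log_{1+\eta}|d|\rfloor$. Since $|d|\le h^2$, there are $O(\eta^{-1}\log h)$ groups. In each group $S_m-a_I\le\eta|d|$. If $d>0$, then (7) follows from $\eta\le\varepsilon$. If $d<0$, then $p<l$, and (7) follows from $\beta\eta\le\varepsilon\alpha$. Each interval contributes $O(h)$ to the size.

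A chain with $S_m\in I$ satisfies (8)–(10) with $\lambda^I=1$ and $w=F(S)$, by (3). So the projection contains $P$.

Conversely, take a feasible solution. If $\lambda^I=0$, then $X^I=0$. Choose $I$ with probability $\lambda^I$ and apply Lemma 1 to $X^I/\lambda^I$. The resulting random chain $S$ has $S_m\in I$ and $\mathbb EX(S)=X$. By (10), (3) and (7),

$$w\ge\mathbb E\big[F(S)-\beta(S_m-a_I)\big]\ge(1-\varepsilon)\,\mathbb EF(S).$$

Hence we have a $(1-\varepsilon)$-description. The comparisons with (TI) and (TIA) follow from Theorem 2. □

## 6. The size of exact descriptions

With singleton intervals, the preceding proof gives a 1-description of size $O(h^2)$. With a fixed last operation, size $O(h)$ is enough. We now show that freeing the last operation has a polynomial cost in the worst case.

**Theorem 4.** *There is an absolute constant $\gamma>0$ with the following property. For all $\alpha\ge0$ and $\beta>0$ and all sufficiently large $h$, there is a job with these penalties and a free last operation such that every 1-description has at least $\gamma h^{5/4}/\log^5h$ inequalities. If $\alpha=0$, the same bound holds for every $\rho$-description with $\rho>0$.*

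We construct many pairs, each consisting of a chain and an inequality that is not tight at this chain. We then show that one inequality of a description can account for only a few of these pairs.

### 6.1. Routes and walls

Let $K,M\ge1$, $p\ge2$ and $2p<l<3p$; their values are chosen in Section 6.2. Put

$$\tau_j=3(K+j)p,\qquad H_j=(\tau_j,\tau_j+p]\quad(0\le j\le M),\qquad m=3(K+M)+1.$$

The job starts at time 0, and we suppose that $h\ge5mp$.

A *route* is a triple $(k,\varphi,g)$ with $0\le k<K$, $\varphi\in\mathbb Z_p$ and $g=(g_0,\dots,g_{M-1})\in\{p,p+1,l\}^M$. It defines a chain $A(k,\varphi,g)$, whose starts are the points of the following walk from 0.

1. Make $k$ steps of length $l$.
2. Make one *connecting step*, of length in $[p,2p)$, to a point congruent to $\varphi$ modulo $p$. Then make steps of length $p$ until $H_0$ is reached.
3. For $j=0,\dots,M-1$, make one step of length $g_j$, and then steps of length $p$ (possibly none) until $H_{j+1}$ is reached. We call this part *block $j$*.
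4. Make steps of length $l$ until there are $m$ steps in total.

The first three stages use at most $(\tau_M+p)/p=m$ steps. The last point is at most $4mp\le T$. So this is a chain.

The *wall* $B(k,\varphi,g)$ is the same walk with two changes. Its connecting step has length in $[0,p)$, and it stops at its point $b\in H_M$. A wall partitions $(0,b]$ into pieces:

- a step of length $p$ from $t$ gives the *short* piece $(t,t+p]$;
- a step of length $l$ from $t$ gives the *long* piece $(t,t+l]$;
- a step of length $p+1$ from $t$ gives the short piece $(t,t+p]$ and the *free* piece $\{t+p+1\}$;
- the connecting step gives a free piece, possibly empty.

For a chain $A$, let $A(I)$ be its number of starts in $I$. Define its surplus and its deficit with respect to $B$ by

$$\operatorname{sur}(A,B)=\sum_{I\text{ long}}(A(I)-1)+\sum_{I\text{ free}}A(I),\qquad \operatorname{def}(A,B)=\sum_{I\text{ short}}(1-A(I)).$$

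Both are affine functions of $X(A)$.

**Lemma 2.** *There is a face $P_0$ of $P$, containing the chains of all routes, with the following properties.*

*(a) For each wall $B$ there is an affine function $\Gamma_B$, nonnegative on $P_0$, whose value at the chain $A$ of any route is $\min\{\operatorname{sur}(A,B),\operatorname{def}(A,B)\}$.*

*(b) Adding two equations to any description considered in Theorem 4 gives a system that projects onto $P_0$.*

*Proof.* A chain has at most one start in $H_M$, so the equation $X_{\tau_M+p}-X_{\tau_M}=1$ defines a face. For a chain in this face, let $S_J$ be the start in $H_M$. Both $J=X_{\tau_M+p}-1$ and $S_J=\sum_{t\in H_M}t(X_t-X_{t-1})$ are affine in $X$. Moreover,

$$F(S)-\alpha(lJ-S_J)=(\alpha+\beta)\sum_{j\le J}(S_j-S_{j-1}-l)^++\sum_{j>J}\delta(S_j-S_{j-1})\ge0.$$

Let $P_0$ be the face defined by the further equation $w=\alpha(lJ-S_J)$. It contains the chains of all routes. Since $\beta>0$, every chain in $P_0$ has all its gaps at most $l$.

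(a) For a chain $A$ in $P_0$, each short piece contains at most one start and each long piece contains at least one. Hence $\operatorname{sur}\ge0$ and $\operatorname{def}\ge0$.

Let $Q\le m$ be the number of short and long pieces, and put $y=m-Q$. The chain has $Q+\operatorname{sur}-\operatorname{def}$ starts in $(0,b]$, and so it has $y-\operatorname{sur}+\operatorname{def}$ starts after $b$. The $j$-th of these is at most $b+jl$. Therefore

$$\Gamma_B:=\operatorname{sur}+X_{b+yl}-X_b-y\ \ge\ \min\{\operatorname{sur},\operatorname{def}\}\ \ge\ 0.$$

For the chain of a route, the $j$-th start after $b$ lies in $(b+(j-1)l,b+jl]$. The first inequality is then an equality.

(b) Let $(X,w)$ belong to the projection of the description and satisfy the two equations above. Take $(X,w')\in P$ with $w\ge\rho w'$. The first equation implies $w'\ge\alpha(lJ-S_J)=w$. If $\rho=1$, then $w'=w$. If $\alpha=0$, then $w=0$, and again $w'=w$. So $(X,w)\in P_0$. The reverse inclusion holds because the projection contains $P$. □

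The next lemma tells us when the surplus or the deficit vanishes. Let $A=A(k,\varphi,g)$ and $B=B(k',\varphi',g')$. Each has exactly one point in $H_j$. Let $\Delta_j\in\mathbb Z_p$ be the point of $A$ minus the point of $B$. Then

$$\Delta_0=\varphi-\varphi',\qquad \Delta_{j+1}=\Delta_j+g_j-g'_j.$$

**Lemma 3.**

*(a) Suppose that $k\ge k'$, that $g_j=l$ whenever $g'_j=l$, and that $\Delta_{j+1}\ne0$ whenever $g'_j=p+1$. Then $\operatorname{sur}(A,B)=0$.*

*(b) Suppose that $k<k'$, that $g'_j=l$ whenever $g_j=l$, and that $\Delta_j\ne0$ whenever $g_j=p+1$. Then $\operatorname{def}(A,B)=0$.*

*(c) If $(g_j,g'_j)=(p,p+1)$ and $\Delta_{j+1}=0$ for some $j$, then $\operatorname{sur}(A,B)>0$. If $(g_j,g'_j)=(p+1,p)$ and $\Delta_j=0$ for some $j$, then $\operatorname{def}(A,B)>0$.*

*Proof.* When we consider block $j$, we write $s$ and $t$ for the points of $A$ and $B$ in $H_j$. Note that $|s-t|<p$.

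(a) Each of the first $k'$ long pieces contains one start. The connecting piece contains none, because $k'l$ is a start of $A$.

Consider a long piece $(t,t+l]$ in block $j$. It contains exactly one of the consecutive starts $s$ and $s+l$. Earlier starts are at most $s-p<t$, and later ones are at least $s+l+p>t+l$.

Finally, all starts in $(\tau_j+p,\tau_{j+1}+p]$ are congruent modulo $p$. So a free piece $\{t+p+1\}$ contains a start only if $\Delta_{j+1}=0$.

(b) Every short piece begins at a point of $[k'l,\tau_M]$. If it contains no start, it lies between two consecutive starts at distance more than $p$, in the first three stages of $A$. The initial steps and the connecting step of $A$ end before $kl+2p<k'l$, so only the first step of a block $j$ can be involved.

If $g_j=l$, then $g'_j=l$. Each short piece then begins at or before $t-p<s$, or ends at or after $t+l+p>s+l$. So none lies between $s$ and $s+l$. If $g_j=p+1$, the piece would have to be $(s,s+p]$. This requires $s=t$, that is, $\Delta_j=0$.

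(c) In the first case, the free piece $\{t+p+1\}$ contains a start. In the second case, the short piece $(t,t+p]$ contains none. □

### 6.2. A family of chains and walls

We write $[x]=\{0,\dots,x-1\}$. Let $R\ge2$ be an integer and $q=2^R$. Let $V$ be the least power of two with $V\ge Rq$, and let $C$ be a prime in $[Rq,2Rq]$. Put

$$\Lambda=2R+3,\qquad \omega=4V\Lambda,\qquad p=C\omega,\qquad l=3p-4V,\qquad K=qV.$$

Modulo $p$, the steps $p$, $p+1$ and $l$ move a point by $0$, $1$ and $-4V$ respectively.

Let $\pi$ be the permutation of $[V]$ that reverses the binary digits. We need the classical van der Corput estimate

$$\Big|\,\#\{u'<u:\pi(u')<x\}-ux/V\,\Big|\le R\qquad(u\in[q],\ x\in[V]). \tag{11}$$

To see it, split $[u]$ into at most $R$ aligned dyadic intervals. On an interval of length $2^j$, the values of $\pi$ form a full residue class modulo $V/2^j$. So each interval contributes an error of at most one.

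We group the blocks into $Rq$ consecutive *rounds*. Round $r=Ru+d$, where $u\in[q]$ and $d\in[R]$, belongs to *period* $u$ and has *type* $d$. It consists, in this order, of

- two *opening* blocks, if $d=0$;
- $4q$ *moving* blocks;
- two *closing* blocks, if $d=R-1$;
- $\Lambda q$ *shifting* blocks.

This defines $M=R(4+\Lambda)q^2+4q$.

A *label* is a tuple

$$z=(c,\sigma,f,s,v)\in\mathbb Z_C\times[q]\times[V]\times[q]^R\times[q].$$

Put $|s|=\sum_ds_d$, so that $|s|<V$. The *base route* of $z$ has

$$k=\sigma V+|s|,\qquad\varphi=\omega c+4f.$$

In round $Ru+d$, it has $g_j=p+1$ in the first $4s_d$ moving blocks, and $g_j=l$ in the first $\Lambda\sigma+\chi$ shifting blocks. Here $\chi=1$ if $d=R-1$ and $\pi(u)<|s|$, and $\chi=0$ otherwise. In all other blocks $g_j=p$.

We derive a chain and a wall from the base route.

- The chain $A_z$ uses $\varphi-1$ in place of $\varphi$, and has $g_j=p+1$ in the two opening blocks of period $v$.
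- The wall $B_z$ keeps $\varphi$, and has $g_j=p+1$ in the two closing blocks of period $v$.

For the pair $(A_z,B_z)$, the difference $\Delta$ passes through $-1,0,1$ in these opening blocks, and through $1,0,-1$ in these closing blocks. Lemmas 2(a) and 3(c) give

$$\Gamma_{B_z}(A_z)>0. \tag{12}$$

The *phase* of $z$ before block $j$ is $\varphi+g_0+\dots+g_{j-1}\in\mathbb Z_p$, computed on its base route. It is a multiple of 4 at the beginning of every round and throughout the opening and closing blocks. In round $r=Ru+d$, up to the start of the shifting blocks, it equals

$$\omega(c-r\sigma)+4f+4\big(u|s|-V\,\#\{u'<u:\pi(u')<|s|\}\big)+x$$

for some $0\le x\le4|s|$. By (11), the terms after $\omega(c-r\sigma)$ have their sum in $[-4VR,\ 4VR+8V]$. This interval has length $\omega-4V$.

Two labels $z,z'$ *share* round $r$ if $c-r\sigma=c'-r\sigma'$ in $\mathbb Z_C$. Let $\Psi$ be the phase of $z$ minus the phase of $z'$. We record three facts.

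**(F1)** In a round that is not shared, $\Psi$ is at distance at least $4V>3$ from 0 in $\mathbb Z_p$, up to the start of the shifting blocks. This follows from the expression for the phase.

**(F2)** If $\sigma\ne\sigma'$, at most one round is shared, because $C\ge Rq$ is prime. If $\sigma=\sigma'$, all rounds are shared when $c=c'$, and none otherwise.

**(F3)** If $k\ge k'$, then $g_j=l$ whenever $g'_j=l$. Indeed, either $\sigma>\sigma'$, or $\sigma=\sigma'$ and $|s|\ge|s'|$. In both cases $\Lambda\sigma+\chi\ge\Lambda\sigma'+\chi'$.

### 6.3. Conflicting labels

Two distinct labels *conflict* if $\Gamma_{B_{z'}}(A_z)>0$ and $\Gamma_{B_z}(A_{z'})>0$. By Lemma 2(a), both of these pairs then have a positive surplus and a positive deficit.

We say that $z$ *dominates* $z'$ if $k\ge k'$ and $s_d\ge s'_d$ for the type $d$ of every shared round.

**Lemma 4.** *If two labels conflict, neither dominates the other.*

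*Proof.* Suppose that $z$ and $z'$ conflict and that $z$ dominates $z'$.

Consider a moving block in which $z'$ has the step $p+1$. If the round is shared, then $z$ has this step in this block and in all earlier moving blocks of the round. So $\Psi$ is a multiple of 4 before and after the block. If the round is not shared, (F1) applies.

In moving blocks, $\Delta$ equals $\Psi+o$ for the pair $(A_z,B_{z'})$ and $-\Psi+o'$ for the pair $(A_{z'},B_z)$, where $o,o'\in\{-3,-1,1\}$. Hence, for both pairs, $\Delta\ne0$ before and after the block.

We have $\operatorname{sur}(A_z,B_{z'})>0$. By (F3) and Lemma 3(a), $\Delta$ must therefore vanish after one of the closing blocks of period $v'$. Its two values there are $\Psi,\Psi-1$ if $v\le v'$, and $\Psi-2,\Psi-3$ otherwise. As $\Psi$ is a multiple of 4,

$$v\le v',\quad\text{and }\Psi=0\text{ at the closing blocks of period }v'. \tag{13}$$

Suppose first that $k=k'$, so that $\sigma=\sigma'$ and $|s|=|s'|$. By (13), (F1) and (F2), we have $c=c'$ and all rounds are shared. Domination gives $s\ge s'$, and hence $s=s'$. Then $\Psi$ is the constant $4(f-f')$, so $f=f'$. Now $z'$ also dominates $z$, and (13) with the roles exchanged gives $v'\le v$. Thus $z=z'$, a contradiction.

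Suppose next that $k>k'$. We have $\operatorname{def}(A_{z'},B_z)>0$. By (F3) and Lemma 3(b), $\Delta$ must vanish before one of the opening blocks of period $v'$. Its two values there are $-\Psi-1,-\Psi$ if $v\ge v'$, and $-\Psi-3,-\Psi-2$ otherwise. So $\Psi=0$ at the opening blocks of period $v'$ as well.

By (F1), the first and the last round of this period are shared. By (F2), $\sigma=\sigma'$. Between the opening and closing blocks, the two base routes therefore have the same steps of length $l$, and $\Psi$ changes by $4(|s|-|s'|)$. This number lies strictly between 0 and $p$, a contradiction. □

**Lemma 5.** *A set of pairwise conflicting labels has at most $2q^{R-1}$ elements.*

*Proof.* Divide the set into classes according to $\sigma$.

Two labels in one class have the same $c$. Otherwise they would share no round, and one would dominate the other. Their vectors $s$ are incomparable, since $s\ge s'$ would also imply domination. In particular, these vectors are distinct.

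For a nonempty class $\sigma$, let $\Omega_\sigma\subseteq[q]^R$ be the product of the $R$ coordinate projections of its vectors $s$. Some factor has at least $|\Omega_\sigma|^{1/R}$ elements. Each line parallel to the corresponding axis contains at most one vector of the class. So the class has at most $|\Omega_\sigma|^{1-1/R}$ labels.

Take two nonempty classes $\sigma>\sigma'$. Any labels $z,z'$ from these classes have $k>k'$. By Lemma 4 and (F2), they share exactly one round, and $s_d<s'_d$ for its type $d$. Since $c$ is constant on each class, $d$ depends only on the two classes. Hence $\Omega_\sigma$ and $\Omega_{\sigma'}$ are disjoint.

It follows that $\sum_\sigma|\Omega_\sigma|\le q^R$. There are at most $q$ classes, so Hölder's inequality gives

$$\sum_\sigma|\Omega_\sigma|^{1-1/R}\le q^{1/R}(q^R)^{1-1/R}=2q^{R-1}.\qquad\square$$

### 6.4. Proof of Theorem 4

Take a description with $L$ inequalities, and add the two equations of Lemma 2(b). We follow the argument of Yannakakis [12].

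For each label $z$, choose a solution that projects to $(X(A_z),F(A_z))$. Let $y_1(z),\dots,y_L(z)\ge0$ be its slacks, and put $y_0(z)=1$. Each $\Gamma_{B_{z'}}$ is nonnegative on all solutions. By Farkas' lemma, there are multipliers $\lambda_j(z')\ge0$ such that

$$\Gamma_{B_{z'}}(A_z)=\sum_{j=0}^L\lambda_j(z')\,y_j(z)\qquad\text{for all }z,z'.$$

By (12), each label $z$ has an index $j$ with $\lambda_j(z)y_j(z)>0$. Distinct labels with the same index conflict. There are $CVq^{R+2}$ labels, so Lemma 5 gives

$$L+1\ge\frac{CVq^{R+2}}{2q^{R-1}}\ge\frac{R^2q^5}{2}.$$

Our parameters satisfy $p=O(R^3q^2)$ and $m=O(R^2q^2)$. Hence $5mp\le c_0R^5q^4$ for an absolute constant $c_0$. Given a large $h$, take the largest $R$ with $c_0R^5\,16^R\le h$. Then $R=\Theta(\log h)$ and $q^4=\Omega(h/R^5)$. Therefore

$$L=\Omega\big(h^{5/4}/\log^{17/4}h\big),$$

which implies the stated bound. □

## 7. Conclusions and perspectives

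With fixed last operations, the aggregated formulation of [2] gives exactly the column generation bound. With free last operations, linear size is enough to dominate the standard formulation. For fixed $\varepsilon$ and bounded ratios $\beta_i/\alpha_i$, size $O(h\log h)$ per job is enough to come within a factor $1-\varepsilon$ of column generation. Theorem 4 shows that a near-linear description of a job cannot in general be exact, and cannot in general have any approximation guarantee when earliness is free.

Three questions remain. First, the worst-case size of a 1-description lies between $\Omega(h^{5/4}/\log^5h)$ and $O(h^2)$, and we do not know the right exponent. Second, Theorem 4 concerns descriptions of single jobs, so it does not exclude a small LP that attains the value $\nu_{MP}$ by using the data of several jobs together. Third, our comparisons are theoretical, and the running times of (TIB) and (TI$\varepsilon$) on radar instances have yet to be measured.
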